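# How Many States Does Change Point Detection in Hadamard Spaces Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes in a non-Euclidean time series can be located quickly by restricting the fitted Fréchet means to a finite set of states. The HOP algorithm of Kostic, Runge and Truong works this way, and its consistency theorem assumes that a good state set is fixed in advance. We ask how large that set must be. For squared jumps of size $\Delta$ in a unit ball of $\mathbb R^D$, order $\Delta^{-D/2}$ states suffice. For every $D\ge2$ and small $\Delta$, we construct a Hadamard manifold, nearly isometric to $\mathbb R^D$ on the relevant ball, where consistency requires order $\Delta^{-(6D-1)/10}$ fixed states. For $D\le6$ we match this bound up to logarithms, on Hadamard manifolds with a local volume bound and for independent, piecewise identically distributed data of bounded variance. The assumption of the original theorem costs more: its worst-case exponent is $3D/5$ for $2\le D\le5$ and exceeds $3D/5$ for $D\ge6$. The upper bounds rest on a reverse variance inequality with sharp exponent $5/3$, which holds outside a set of small volume and needs no lower curvature bound.

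## 1 INTRODUCTION

Series of covariance matrices, distributions and trees are now common, and several procedures detect changes in them (Dubey and Müller, 2020; Lin and Müller, 2021; Zhang et al., 2026). Least squares segmentation of such data is expensive, because every candidate segment needs its own Fréchet mean. Kostic, Runge and Truong (2025), hereafter KRT, avoid this cost with HOP, a relative of the method of Bemporad et al. (2018). It fits a path through $V$ states, using $VT$ distance evaluations on a series of length $T$, and then refits the states.

The consistency theorem of KRT concerns a deterministic state set that satisfies a reverse variance inequality at the true means. They support this assumption with an inequality of Sturm (2003), which needs a lower curvature bound. Without such a bound, elementary arguments only place the number of states between $\Delta^{-D/2}$ and $\Delta^{-D}$.

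One might expect the smaller value. For estimating a Fréchet mean, lower curvature bounds have proved unnecessary (Brunel and Serres, 2025), even for the Euclidean constant (Boukhateb et al., 2026). We show that discretization behaves differently. Over $D$-dimensional Hadamard manifolds with a local volume bound, $D\ge2$, we obtain three results.

1. At most locations, moving a distance $r$ from the mean raises the expected cost by $O(r^{5/3})$. The exponent is sharp; the Euclidean value is $2$.
2. The state assumption of KRT requires $\Delta^{-3D/5+o(1)}$ states in the worst case if $D\le5$, and polynomially more if $D\ge6$.
3. No weakening of that assumption can bring the worst-case number of fixed states below order $\Delta^{-(6D-1)/10}$. For $D\le6$ and piecewise i.i.d. data, that many suffice up to logarithms.

Finite sets of candidate means appear in Euclidean clustering (Matoušek, 2000) and in quantization on a fixed manifold (Gruber, 2004). Variance inequalities such as those of Schötz (2023) bound the expected cost from below, whereas we need upper bounds. One of our lemmas controls the average volume excess of small balls. Kapovitch et al. (2021) introduced that quantity and proved a second-order bound for surfaces. Fujioka (2023) bounded its infinitesimal version, the total scalar curvature, under an upper curvature bound. We know of no earlier occurrence of the exponents above.

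Section 2 sets up the problem, Section 3 builds the examples, and Section 4 states the theorems. All proofs are in the appendices.

## 2 FIXED STATES WITHIN HADAMARD SPACES

### 2.1 Background on Hadamard Spaces

A Hadamard space is a complete CAT(0) space. In such a space, the distance between two constant-speed geodesics is convex, projection onto a geodesic is 1-Lipschitz, and comparison angles do not decrease when the sides are extended (Bridson and Haefliger, 1999).

Let $\mathcal P(x)$ be the set of laws with Fréchet mean $x$ and variance at most $1$. For $P\in\mathcal P(x)$, the excess cost of a point $c$ is
$$G_P(c):=\int\big[d^2(y,c)-d^2(y,x)\big]P(\mathrm dy).$$
It is convex, and the variance inequality gives $G_P(c)\ge d^2(x,c)$ (Sturm, 2003).

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive curvature. There $\exp_x$ is a diffeomorphism whose inverse $\log_x$ is 1-Lipschitz. Along a geodesic $\gamma$ from $y$, the Hessian $U\ge0$ of $d(y,\cdot)$ on the normal space solves $U'+U^2=K$, where $K=-R(\cdot,\gamma')\gamma'\ge0$. Symmetric solutions of this equation are monotone in $K$ and in their initial value (Riccati comparison; Eschenburg and Heintze, 1990).

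Let $b_D$ be the volume of the Euclidean unit ball. Fix $D\ge2$ and any $A>b_D7^D$.

**Definition 1.** *The class $\mathcal M_D$ consists of the pointed $D$-dimensional Hadamard manifolds $(M,o)$ with $\operatorname{vol}B(o,7)\le A$. We write $\mathbb B:=B(o,1)$.*

Unless stated otherwise, constants depend only on $D$ and $A$.

### 2.2 Model and Problem Statement

We observe independent $Y_1,\dots,Y_T$. There are indices $0=t_0^\star<\dots<t^\star_{K^\star+1}=T$, at least $\delta T$ apart, such that $Y_t\sim P_k\in\mathcal P(c_k^\star)$ for $t_k^\star<t\le t_{k+1}^\star$. The levels $c_k^\star$ lie in $\mathbb B$ and satisfy $d^2(c_k^\star,c_{k+1}^\star)\ge\Delta$. KRT also let the law vary within a segment; our lower bounds do not need this freedom.

Given a set $\mathcal C$ of $V$ states and a penalty $\beta>0$, the estimator of KRT is
$$\hat{\boldsymbol\theta}\in\underset{\boldsymbol\theta\in\mathcal C^T}{\arg\min}\ \sum_{t=1}^Td^2(Y_t,\theta_t)+\beta\sum_{t=2}^T\mathbf 1_{\{\theta_{t-1}\ne\theta_t\}},\tag{1}$$
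with change points $\hat t_1<\dots<\hat t_{\hat K}$. HOP computes (1), moves each used state to the Fréchet mean of its observations, and repeats. Unused states stay in place. Throughout, the initial set $\mathcal C$ does not depend on the data.

### 2.3 The State Assumption

Let $c_k$ be the state closest to $c_k^\star$. Assumption 3 of KRT reads
$$d^2(c_k,c_k^\star)+d^2(c_{k+1},c_{k+1}^\star)\le\tfrac14d^2(c_k^\star,c_{k+1}^\star),\qquad G_{P_k}(c_k)<d^2(c_k,c_k^\star)+\tfrac{\Delta\delta}{12}.\tag{2}$$

**Definition 2.** *A state set is $\epsilon$-accurate at $x$ if every state $c$ closest to $x$ satisfies $G_P(c)\le\epsilon$ for all $P\in\mathcal P(x)$.*

Accuracy $\Delta\delta/13$ at the levels implies (2). Conversely, at a jump of squared size $\Delta$, (2) forces $G_{P_k}(c_k)\le\Delta/3$. For fixed $\delta$, imposing (2) on all signals therefore amounts to accuracy of order $\Delta$ on $\mathbb B$.

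The triangle inequality gives $G_P(c)\le2r+r^2$ when $d(x,c)\le r$, so $O(\epsilon^{-D})$ states always suffice. Under a fixed lower curvature bound, Hessian comparison gives $G_P(c)=O(r^2)$, so $O(\epsilon^{-D/2})$ suffice. This covers hyperbolic space and positive definite matrices of a fixed size.

## 3 THE LENS CONSTRUCTION

### 3.1 Lenses and Valleys

A small, strongly curved ball spreads geodesics as a diverging lens spreads light. Call $p$ an *$(a,r,s)$-lens* if all sectional curvatures on $B(p,2r)$ are at most $-a/(rs)$. For $x\ne p$, let $\gamma$ be the unit-speed geodesic from $\gamma(0)=x$ through $p$, and put
$$P_{x,p}:=\tfrac12\big(\delta_{\gamma(1)}+\delta_{\gamma(-1)}\big)\in\mathcal P(x).$$
Its excess cost at $\gamma(t)$ is $t^2$. Across $\gamma$ the cost rises much faster, forming a narrow valley.

**Proposition 1.** *Let $p$ be an $(a,r,s)$-lens in a Hadamard manifold, with $a\le1$, $r\le s^2$ and $s\le d(x,p)\le\Lambda s\le1/4$. There is $\kappa=\kappa(a,\Lambda)\in(0,1/16]$ such that $G_{P_{x,p}}(c)\le\kappa r^2/s$ implies $d(c,\gamma)<r$.*

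### 3.2 A Field of Lenses

Call a smooth function on $\mathbb R^D$ *2-convex* if its Hessian has nonnegative trace on every 2-plane. Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/3$. With $r=s^3$ and a large constant $C_0$, define
$$w_s(x)=C_0|x|^2+s^2\sum_{z\in s\mathbb Z^D}\chi\Big(\frac{x-z}s\Big)\log\frac{|x-z|^2+r^2}{s^2},\qquad u=u_0+a\sum_bw_s(\cdot-b).\tag{3}$$
Here $b$ runs over the $2D$ vectors $\pm Ws^{3/2}e_i$, with $W\ge1$. The background $u_0$ is 2-convex and bounded below, with $|u_0|<1/100$ for $|x|\le10$. We take $u_0=0$ except in Corollary 1.

Let $M_s$ be $\mathbb R^D$ with the metric $e^{2u}|\mathrm dx|^2$ and $o=0$. Its lenses are the points $z+b$. Call $(x,p)$ *admissible* if $|x|\le2$ and $p$ is one of these points with $2s\le|p-x|\le20\sqrt D\,s$.

**Proposition 2.** *For small fixed $a>0$, any fixed $W$ and all small $s$, the space $M_s$ is a Hadamard manifold, and $|u|<1/100$ for $|x|\le10$. If $u_0=0$, it belongs to $\mathcal M_D$. Proposition 1 applies to every admissible pair, and*
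$$\gamma(t)=x+e^{-u(x)}\,t\,\frac{p-x}{|p-x|}+O(r)\qquad\text{for }|t|\le2s^{5/2}.\tag{4}$$
*Both $\kappa$ and the constant in (4) depend only on $D$, $a$ and $u_0$.*

At height of order $s^5$, the valleys thus have width $O(s^3)$ and length of order $s^{5/2}$. Informally, accuracy needs a state at each crossing of two valleys, which takes $s^{-3D}$ states. Detection needs a state in each valley, which takes $s^{-3(D-1)-5/2}$.

## 4 STATISTICAL ANALYSIS

### 4.1 A Reverse Variance Inequality

**Theorem 1.** *Let $M\in\mathcal M_D$, $0<r\le1$ and $t>0$. For all $x\in\mathbb B$ outside a set of volume at most $Cr^5/t^3$,*
$$G_P(c)\le d^2(x,c)+t\qquad\text{for all }P\in\mathcal P(x)\text{ and }d(x,c)\le r.$$
*Conversely, for every small $r$ there is $M\in\mathcal M_D$ in which every $x\in\mathbb B$ has a law $P\in\mathcal P(x)$ with $G_P(c)\ge r^{5/3}/C$ whenever $d(x,c)\ge r$.*

### 4.2 The Cost of the State Assumption

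Let $N_D(\epsilon)$ be the supremum over $\mathcal M_D$ of the least size of a set that is $\epsilon$-accurate on all of $\mathbb B$.

**Theorem 2.** *The following hold for small $\epsilon$.*

*(a) For $2\le D\le4$, $N_D(\epsilon)\asymp\epsilon^{-3D/5}$. For $D=5$, $\epsilon^{-3}/C\le N_5(\epsilon)\le C\epsilon^{-3}\log(1/\epsilon)$.*

*(b) For $D\ge6$, $\epsilon^{-(2D-1)/3}/C\le N_D(\epsilon)\le C\epsilon^{-(D-2)}$.*

*(c) If accuracy may fail on a set of fixed volume $\eta\in(0,b_D)$, the worst-case size has order $\epsilon^{-3D/5}$ for every $D\ge2$, with constants depending also on $\eta$.*

### 4.3 Change Point Consistency

The next bound concerns the output of the algorithm, so it applies whatever assumption replaces (2).

**Theorem 3.** *For every $D\ge2$ and small $\Delta$ there is $M\in\mathcal M_D$ with the following property. For every state set with*
$$V\le\Delta^{-(6D-1)/10}/C,$$
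*there is a signal as in Section 2.2, with one change at $\lfloor T/2\rfloor$ and two laws not depending on $T$, such that with probability tending to one:*

*(a) for no $\beta>0$ does (1) return a single change point lying in $[T/4,3T/4]$;*

*(b) if $\beta/\log T\to\infty$, HOP reports no change at any iteration.*

Part (b) includes the penalty $\beta=\lambda T$ of KRT. The manifold has to depend on $\Delta$, since any one manifold has locally bounded curvature. A single nonsmooth space, however, is hard at infinitely many scales.

**Corollary 1.** *For every $D\ge2$ there are a Hadamard metric on $\mathbb R^D$, locally bi-Lipschitz to the Euclidean one, and a sequence $\Delta_n\to0$, for which the conclusion of Theorem 3 holds whenever $V\le\Delta_n^{-(6D-1)/10}/\log(1/\Delta_n)$.*

**Theorem 4.** *Let $2\le D\le6$, $M\in\mathcal M_D$, and let $\Delta$ be small. There is a state set with*
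$$V\le C\Delta^{-(6D-1)/10}\log^2(1/\Delta)$$
*for which the following holds. For every signal of Section 2.2, every $h>0$, and $\beta=\lambda T$ with $0<\lambda<\Delta\delta/(32(K^\star+1))$, estimator (1) satisfies*
$$\mathbb P\Big(\hat K\ne K^\star\ \text{or}\ \max_k|\hat t_k-t_k^\star|>hT\Big)\le\frac{CV(K^\star+1)^2}{T}\Big(\frac1{\lambda^2}+\frac1{\Delta^2h^2}\Big).$$

Propositions 1 and 2 are proved in Appendix A, and the results of this section in Appendix B.

## 5 CONCLUSION

For piecewise i.i.d. data in dimensions two to five, the worst-case number of states demanded by the theorem of KRT can be reduced by a factor $\Delta^{-1/10}$, up to logarithms, and no further. In every dimension $D\ge2$, the Euclidean count is unattainable over $\mathcal M_D$.

The lower bounds concern states fixed in advance, as in that theorem. They do not cover the data-driven initialization that KRT use in their experiments. We have not determined the exact exponent for accuracy on all of $\mathbb B$ when $D\ge6$, nor for detection when $D\ge7$.

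## A Proofs of Section 3

### A.1 Proof of Proposition 1

Suppose that $G(c)\le\kappa r^2/s$ and $d(c,\gamma)\ge r$. The projection $\gamma(t)$ of $c$ satisfies $|t|\le d(x,c)\le s/8$. Let $\sigma$ be the unit-speed geodesic from $\gamma(t)$ to $c$. Put $y=\gamma(1)$ and $\phi(h)=d(y,\sigma(h))$, so that $\phi'(0)=0$.

Fix $h\le r$. By convexity, the geodesic from $y$ to $\sigma(h)$ contains a point $p'\in B(p,r)$. Its portion of length $r$ preceding $p'$ lies in $B(p,2r)$. With $k=a/(rs)$, Riccati comparison gives
$$U\ge\sqrt k\tanh(r\sqrt k)\ge a/(2s)\quad\text{at }p'.$$
The remaining length is at most $(\Lambda+1)s$. Comparison with $U'+U^2=0$ then gives $U\ge\mu$ at $\sigma(h)$, where $\mu:=1/\big(s(2/a+\Lambda+1)\big)$.

Hence $\phi''\ge\mu(1-\phi'^2)$ on $[0,r]$, and $\phi'(h)\ge\tanh(\mu h)\ge\mu h/2$ there. Since $\phi$ is convex, $d(y,c)\ge1-t+\mu r^2/4$. Also $d(\gamma(-1),c)\ge1+t$. Therefore
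$$G(c)\ge(1-t)\mu r^2/4\ge\mu r^2/8,$$
a contradiction once $\kappa<\mu s/8$. □

### A.2 Proof of Proposition 2

*Curvature.* For $\rho=|x-z|$, the Hessian of $\log(\rho^2+r^2)$ has tangential eigenvalue $2/(\rho^2+r^2)$ and radial eigenvalue $2(r^2-\rho^2)/(\rho^2+r^2)^2$. Its trace on any 2-plane is therefore at least $4r^2/(\rho^2+r^2)^2$. On $s/4\le\rho\le s/3$, the second term of $w_s$ has a Hessian bounded independently of $s$, which $C_0|x|^2$ absorbs. Thus $w_s$ is 2-convex, with traces at least $s^2/(25r^2)=1/(25rs)$ where $\rho\le3r$.

The curvature of $e^{2u}|\mathrm dx|^2$ on a plane $\Pi$ is
$$-e^{-2u}\big(\operatorname{tr}_\Pi\nabla^2u+|\nabla u|^2-|\nabla_\Pi u|^2\big)\le-e^{-2u}\operatorname{tr}_\Pi\nabla^2u\le0.$$
The metric is complete because $u$ is bounded below. For $|x|\le10$ we have $u-u_0=O(a)$, which gives the bound on $u$ and the volume bound. Each point $z+b$ is an $(a/50,r,s)$-lens, so Proposition 1 applies with $\Lambda=21\sqrt D$.

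*Straightness.* Let $|t|\le d(x,p)$ and $\xi(t)=|t|+s^2\log(1/s)$. Within Euclidean distance $2|t|$ of $x$ we have $u=u(x)+O(\xi(t))$. Distances in $\bar B(x,|t|)$ are therefore $e^{u(x)}(1+O(\xi(t)))$ times the Euclidean ones.

Put $q(t)=(\gamma(t)-x)/t$. If $|t|/2\le|t'|\le|t|$, polarization shows that $|q(t)|^2$, $|q(t')|^2$ and $\langle q(t),q(t')\rangle$ all equal $e^{-2u(x)}+O(\xi(t))$. Hence $|q(t)-q(t')|=O(\sqrt{\xi(t)})$.

At $t=d(x,p)$ we have $q(t)=e^{-u(x)}(p-x)/|p-x|+O(s)$. Any $t$ with $s^4\le|t|\le s$ is reached from there in $O(\log(1/s))$ dyadic steps. The errors sum to $O(\sqrt s+s\log^{3/2}(1/s))=O(\sqrt s)$. Multiplying by $|t|\le2s^{5/2}$ gives (4). For $|t|<s^4$, (4) is immediate. □

## B Proofs of Section 4

### B.1 Proof of Theorem 1

Let $e(x,\ell):=\operatorname{vol}B(x,\ell)-b_D\ell^D$, and let $\nu_x$ be the image of Lebesgue measure under $\exp_x$. Then $\operatorname{vol}-\nu_x$ is a nonnegative measure with mass $e(x,\ell)$ on $B(x,\ell)$. Since $\nu_{x'}(B(x,\ell))\le b_D\ell^D$,
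$$e(x,\ell)\le e(x',\ell')\quad\text{whenever }B(x,\ell)\subset B(x',\ell').\tag{5}$$

**Lemma 1.** *For $\ell\le1$, $\int_{B(o,3)}e(x,\ell)\,\mathrm dx\le A^2\ell^{D+2}$.*

*Proof.* Take a smooth cutoff $\psi:M\to[0,1]$, equal to $1$ on $B(o,4)$ and supported in $B(o,5)$. Along the geodesic with unit initial vector $v$, put $K=-\psi R(\cdot,\gamma')\gamma'\ge0$ in a parallel normal frame. With primes denoting $\partial_b$, let $X(a,b)$ solve $X''=KX$, $X(a,a)=0$, $X'(a,a)=I$.

Put $n=D-1$, $t=b-a>0$ and $J=\det X/t^n$. For each vector $\xi$, the norm $|X\xi|$ is convex in $b$. So the singular values $\sigma_i$ of $X/t$ are at least $1$, and their product is $J$. We claim that
$$-\partial_a\partial_bJ\ge2(J-1)/t^2.\tag{6}$$

The matrix $Z=-\partial_aX$ solves the same equation, with $Z=I$ and $Z'=0$ at $b=a$. Constancy of Wronskians shows that $U=X'X^{-1}$ is symmetric and that $UZ-Z'=X^{-\top}$. Hence $\partial_aU=X^{-\top}X^{-1}$. Since $\partial_b\log J=\operatorname{tr}U-n/t$,
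$$-\partial_a\partial_b\log J=t^{-2}\sum_i(1-\sigma_i^{-2})\ge t^{-2}(1-J^{-2}).\tag{7}$$

Next, the solution of $\zeta''=K\zeta$ with $\zeta(a)=\xi$ and $\zeta(b)=\eta$ satisfies
$$\langle U\eta,\eta\rangle+\langle X^{-1}Z\xi,\xi\rangle-2\langle X^{-1}\eta,\xi\rangle=\int_a^b\big(|\zeta'|^2+\langle K\zeta,\zeta\rangle\big)\ge\frac{|\eta-\xi|^2}t.$$
Take $\xi=\alpha e_i$ and $\eta=\alpha'e_i$, and sum over $i$. The difference of the two sides is a nonnegative quadratic form in $(\alpha,\alpha')$. As $-\partial_a\log J=\operatorname{tr}(X^{-1}Z)-n/t$, its discriminant gives
$$-\partial_a\log J\cdot\partial_b\log J\ge\big(n/t-\operatorname{tr}X^{-1}\big)^2\ge t^{-2}(1-J^{-1})^2.\tag{8}$$
The last step uses $n-t\operatorname{tr}X^{-1}\ge\sum_i(1-\sigma_i^{-1})\ge1-J^{-1}$. Adding (7) and (8) and multiplying by $J$ proves (6).

Now integrate $J-1$ over the unit tangent bundle. The integrand has compact support, and the geodesic flow preserves Liouville measure. The integral is therefore a function $g(t)$ of $t=b-a$ alone, smooth up to $t=0$. By (6),
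$$(t^2g'-2tg)'=t^2g''-2g\ge0,$$
so $g(t)/t^2$ is nondecreasing.

By Riccati comparison, $J(0,t)$ is at most the Jacobian of the exponential map at $tv$. For $t\le1$, it equals that Jacobian if $v$ is based in $B(o,3)$, and it equals $1$ if $v$ is based outside $B(o,6)$. Consequently,
$$\int_{B(o,3)}e(x,\ell)\,\mathrm dx\le\int_0^\ell t^{n}g\,\mathrm dt\le\ell^{D+2}\int_0^1t^{n}g\,\mathrm dt\le\ell^{D+2}\int_{B(o,6)}e(x,1)\,\mathrm dx\le A^2\ell^{D+2}.\qquad\square$$

**Lemma 2.** *Let $m=e(x,4\ell)/(b_D\ell^D)$. For $z,w\in\bar B(x,\ell)$,*
$$d^2(z,w)\le|\log_xz-\log_xw|^2+18\ell^2m.$$

*Proof.* Write $e=e(x,4\ell)$, $\bar z=\log_xz$ and $\bar w=\log_xw$. For $\rho\le3\ell$, the set $\log_xB(z,\rho)$ lies in the Euclidean ball of radius $\rho$ about $\bar z$ and has measure at least $b_D\rho^D-e$. So $\{v:|v-\bar z|<\rho\le d(z,\exp_xv)\}$ has measure at most $e$. Integrating against $2\rho\,\mathrm d\rho$ on $(0,3\ell)$ gives
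$$\int_{|v-\bar w|<\ell}\big[d^2(z,\exp_xv)-|v-\bar z|^2\big]\,\mathrm dv\le9\ell^2e.$$
Put $I=\int_{|v|<\ell}|v|^2\,\mathrm dv$. We use in turn that $\log_w$ is 1-Lipschitz, that $\nu_w\le\operatorname{vol}$ and $d(z,\cdot)\le3\ell$ on $B(w,\ell)$, and the last display:
$$\begin{aligned}b_D\ell^Dd^2(z,w)+I&\le\int_{B(w,\ell)}d^2(z,\cdot)\,\mathrm d\nu_w\le\int_{B(w,\ell)}d^2(z,\cdot)\,\mathrm d\nu_x+9\ell^2e\\&\le b_D\ell^D|\bar z-\bar w|^2+I+18\ell^2e.\qquad\square\end{aligned}$$

With $c^\pm=\exp_x(\pm v)$, define the defect in the parallelogram law,
$$\omega(x,r):=\sup_{|v|\le r,\ y\ne x}\frac{d^2(c^+,y)+d^2(c^-,y)-2d^2(x,y)-2|v|^2}{d(x,y)}.$$
The triangle inequality gives $\omega(x,r)\le4r$.

**Lemma 3.** *For $r\le1$ and $t>0$, the $r$-neighborhood of $\{x\in B(o,2):\omega(x,r)>t\}$ has volume at most $Cr^5/t^3$.*

*Proof.* Let $|v|=\rho\le r\le\ell$ and $0<d(x,z)\le\ell$. The quantity $d^2(c^\pm,z)-|{\pm v}-\log_xz|^2$ equals $2\rho\,d(x,z)$ times the difference between the cosines of the angle and of the comparison angle at $x$. Extending both sides to length $\ell$ cannot decrease this difference, so Lemma 2 bounds it by $9m$. Thus
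$$d^2(c^+,z)+d^2(c^-,z)\le2d^2(x,z)+2\rho^2+36\rho m\,d(x,z).$$

If $R=d(x,y)>\ell$, take $z\in[x,y]$ at distance $\ell$ from $x$. Then
$$d(c^\pm,y)-R\le d(c^\pm,z)-\ell\le\frac{d^2(c^\pm,z)-\ell^2}{2\ell},\qquad d^2(c^\pm,y)-R^2\le2R\big(d(c^\pm,y)-R\big)+\rho^2.$$
The two cases together give
$$\omega(x,r)\le2r^2/\ell+36rm.\tag{9}$$

We may assume $t<4r$, since otherwise the set is empty. Put $\ell=4r^2/t>r$. If $5\ell>1$, then $r^5/t^3\ge1/8000$ and the claim is trivial. Otherwise, $\omega(x,r)>t$ forces $m>t/(72r)$ by (9). By (5), every $x'$ within $r$ of $x$ then has $e(x',5\ell)>b_D\ell^Dt/(72r)$. Lemma 1 and Markov's inequality bound the volume of these points by $O(\ell^2r/t)=O(r^5/t^3)$. □

*Proof of Theorem 1.* Integrating the definition of $\omega(x',r)$ gives, for any base point $x'$ and $c^\pm=\exp_{x'}(\pm v)$ with $|v|\le r$,
$$G_P(c^+)+G_P(c^-)\le2G_P(x')+2|v|^2+\omega(x',r)\int d(x',y)\,P(\mathrm dy).\tag{10}$$
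At the mean $x'=x$ we have $G_P(x)=0$ and $G_P(c^-)\ge|v|^2$. So $G_P(c^+)\le|v|^2+\omega(x,r)$, and Lemma 3 proves the first claim.

For the converse, work in $M_s$. Given $|x|\le2$ and a unit vector $v_0$, consider the lenses around the lattice point nearest to $x+10\sqrt D\,sv_0$. They form admissible pairs with $x$, and their directions from $x$ are within angle $1/10$ of $v_0$.

Choose such lenses $p,p'$ for $v_0=e_1,e_2$, and put $P=\frac12(P_{x,p}+P_{x,p'})$. If $G_P(c)\le\kappa s^5/2$, Proposition 1 and (4) place $c$ within $O(s^3)$ of two nearly perpendicular Euclidean lines through $x$. Hence $d(x,c)<C_1s^3$. Choose $s$ so that $C_1s^3$ is the prescribed radius. □

### B.2 Proof of Theorem 2

*Upper bounds.* Let $r_j=2^{-j}\epsilon^{3/5}$ for $0\le j\le j_*$, where $j_*$ is the first index with $4r_{j_*}\le\epsilon$. Put $E_{-1}=B(o,2)$ and $E_j=\{x\in B(o,2):\omega(x,r_j)>\epsilon\}$, so that $E_{j_*}=\emptyset$. Let $\mathcal N_j$ be a maximal $r_j$-separated subset of $E_{j-1}$. Balls have at least Euclidean volume, so Lemma 3, or the volume bound when $j=0$, gives
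$$|\mathcal N_j|\le Cr_j^{5-D}\epsilon^{-3}.\tag{11}$$
Taking the first $j$ with $x\notin E_j$, we assign to each $x\in B(o,2)$ a pair $(j,c)$ with
$$c\in\mathcal N_j,\qquad d(x,c)\le r_j,\qquad\omega(x,r_j)\le\epsilon.\tag{12}$$
By (10), the union of the $\mathcal N_j$ is $2\epsilon$-accurate on $\mathbb B$. Summing (11) gives the upper bounds in (a) and (b). For (c), use Theorem 1 with $t=\epsilon/2$ and a net whose mesh is a small multiple of $(\eta\epsilon^3)^{1/5}$.

*Lower bounds in (a) and (c).* In $M_s$ with $\epsilon=\kappa s^5/2$, accuracy at $x$ requires a state within $C_1s^3$ of $x$. The set to be covered has volume at least $b_D-\eta$, and the metric there is nearly Euclidean. So $V\ge s^{-3D}/C$.

*Lower bound in (b).* We place stronger lenses in a thin layer. Now let $r=s^2$. Let $\varphi$ be smooth and convex, zero on $(-\infty,-3]$ and affine on $[3,\infty)$, with $\varphi''=1$ on $[-2,2]$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Put
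$$f(t,\xi)=1+as\,\varphi(t/r)\sum_{i\in\mathbb Z}\psi\big((\xi-is)/r\big),$$
and give $\mathbb R^D$ the metric $\mathrm dt^2+\sum_{j=1}^{D-1}f_j^2\,\mathrm dx_j^2$, where $f_j=f(t,x_j)$.

In the coframe $(\mathrm dt,f_j\mathrm dx_j)$, the only nonzero connection forms are $\pm\partial_tf_j\,\mathrm dx_j$. The curvature operator is thus diagonal, with entries $-\partial_t^2f_j/f_j$ and $-\partial_tf_j\,\partial_tf_k/(f_jf_k)$, all nonpositive. The metric dominates the Euclidean one, and $\int_{-7}^7(f-1)\,\mathrm d\xi=O(a)$ for $|t|\le7$. For small $a$, the space therefore belongs to $\mathcal M_D$.

In the surface $S$ with metric $\mathrm dt^2+f^2\mathrm d\xi^2$, the points $(0,is)$ are $(a/2,r,s)$-lenses. Fix $x=(t,x_1,\dots,x_{D-1})$ with $-3s\le t\le-2s$ and $|x|\le1/2$. Then $x\in\mathbb B$. Join $(t,x_j)$ in $S$ to the two lenses $(0,is)$ and $(0,(i+1)s)$, where $is\le x_j<(i+1)s$.

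Each geodesic exceeds the Euclidean segment in length by $O(r)$, so it stays within $o(s)$ of that segment. It is straight until it reaches $t=-3r$, so its initial direction is within $o(1)$ of the Euclidean one. The two geodesics thus meet at an angle in $[1/4,1]$. Since the logarithm is 1-Lipschitz, a point within $r$ of both is within $Cr$ of $(t,x_j)$.

The projection onto the coordinates $(t,x_j)$ is 1-Lipschitz, and it is an isometry on the copy of $S$ through $x$. Place the two lens laws in that copy for each $j$, and let $P$ be the average of these $2(D-1)$ laws. Proposition 1, applied to each projection, shows that $G_P(c)\le\epsilon:=\kappa s^3/(2D)$ implies $|c-x|\le Cr$. The layer has Euclidean volume of order $s$. Hence $V\ge s^{1-2D}/C$, which has order $\epsilon^{-(2D-1)/3}$. □

### B.3 Proof of Theorem 3

Work in $M_s$, with $r=s^3$, $\tau^2=\kappa s^5/2$ and $\Delta=\tau^2/144$.

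Suppose first that no state is within $1/5$ of $o$. Take a noiseless signal that jumps from $o$ to the point at distance $1/20$ toward a nearest state. That state is nearest to both values, so (1) is constant. After the update, the used state lies between the two values and is strictly nearer to both than any other state. The path therefore stays constant. From now on, assume some state is within $1/5$ of $o$.

**Moves.** A *move* consists of a state $c$ with $|c|\le1/2$, a lens $p$ with $3s\le|p-c|\le19\sqrt D\,s$, and a sign $\varsigma$. Let $\gamma$ run from $c$ through $p$, and put $x'=\gamma(\varsigma\tau)$ and $G=G_{P_{x',p}}$. Then $(x',p)$ is admissible and $G(c)=\tau^2$.

Call the move *blocked* if no state $c'$ has both $G(c')\le2\tau^2$ and $d(c',x')\le\tau/2$. If it is not blocked, Proposition 1 and (4) give a state
$$c'=c+\varsigma\ell\,\frac{p-c}{|p-c|}+O(r),\qquad\tau/3\le\ell\le2\tau,\tag{13}$$
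with a constant independent of $W$.

**Step 1: a small state set has a blocked move.** Suppose no move is blocked, and fix $x$ with $|x|\le1/10$. Let $c$ minimize $|c-x|$ over $\mathcal C$, so that $|c|\le1/2$. Choose a lens whose direction from $c$ is within angle $\pi/3$ of $x-c$, and take $\varsigma=1$. If $|c-x|\ge4\tau$, then (13) gives
$$|c'-x|\le|c-x|-\ell/4+O(r)<|c-x|,$$
which is impossible. So some state lies within $4\tau$ of $x$.

Let $z$ be a lattice point nearest to $x+10\sqrt D\,se_1$. Put $v_0=(z-x)/|z-x|$, and let $\Pi$ be the projection onto $v_0^\perp$. Among the states
$$c=x+\xi v_0+w,\qquad w\perp v_0,\quad|\xi|\le4\tau,\quad|w|\le4\tau,$$
choose one minimizing $|w|$. Pick $\varsigma$ with $\varsigma\xi\le0$, and then $e\in\{\pm e_i\}$ with $\varsigma\langle e,w\rangle\le-|w|/\sqrt D$. Apply (13) with $p=z+Ws^{3/2}e$.

The coordinate $\xi$ changes by at most $3\tau$, with sign $\varsigma$, so it stays in $[-4\tau,4\tau]$. Since $\Pi(p-c)=Ws^{3/2}\Pi e-w$ and $\tau^2/s=O(s^4)$, the new transverse coordinate is
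$$w'=w+\varsigma\mu\,\Pi e+O(r),\qquad\mu=\frac{\ell Ws^{3/2}}{|p-c|}\asymp Wr.$$
If $|w|\ge\sqrt D\mu$, then $|w'|\le|w|-\mu/(2\sqrt D)+O(r)$. For a large constant $W$, which we now fix, this contradicts minimality. Hence $|w|\le Cr$.

Thus $x$ lies within $8\tau$ of $c$ and within $O(r)$ of the line through $c$ and $z$. Each state is compatible with $O(1)$ lattice points $z$, so it accounts for a set of points $x$ of volume $O(r^{D-1}\tau)$. It follows that $V\ge1/(Cr^{D-1}\tau)$, which has order $\Delta^{-(6D-1)/10}$. Under the hypothesis of the theorem, some move is therefore blocked.

**Step 2: a blocked move hides a change.** Take a blocked move, and let $c^\circ$ minimize $G$ over $\mathcal C$. Then $G(c^\circ)\le\tau^2$. So $\rho:=d(x',c^\circ)\in(\tau/2,\tau]$ and $d(c^\circ,\gamma)<r$. For $0<\alpha<1$, define
$$Q_\alpha=(1-\alpha)P_{x',p}+\alpha\delta_{c^\circ},\qquad F_\alpha=(1-\alpha)G+\alpha\,d^2(\cdot,c^\circ).$$
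Up to a constant, $F_\alpha$ is the expected cost under $Q_\alpha$. Its unique minimizer on $\mathcal C$ is $c^\circ$, and
$$F_\alpha\ge(1-\alpha)\rho^2\quad\text{on }\mathcal C.\tag{14}$$

Let $m_\alpha$ be the mean of $Q_\alpha$, and put $h=d(x',m_\alpha)$. We bound $F_\alpha(m_\alpha)$ from below by the variance and triangle inequalities. We bound it from above by evaluating $F_\alpha$ on $\gamma$, a fraction $\alpha$ of the way from $x'$ to the projection of $c^\circ$. This gives
$$\alpha(1-\alpha)\rho^2+(h-\alpha\rho)^2=(1-\alpha)h^2+\alpha(\rho-h)^2\le F_\alpha(m_\alpha)\le\alpha(1-\alpha)\rho^2+O(r\rho).$$
As $r=o(\rho)$ when $s\to0$, we get $h=\alpha\rho+o(\rho)$.

Let the signal switch from $Q_{0.1}$ to $Q_{0.3}$. Both variances are at most $1$. Both means lie in $\mathbb B$, at distance at least $\rho/5-o(\rho)\ge\sqrt\Delta$ from each other. Moreover,
$$F_{0.1}(m_{0.2})+F_{0.3}(m_{0.2})=2F_{0.2}(m_{0.2})\le0.4\rho^2.$$
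By (14), $m_{0.2}$ has strictly smaller expected cost than every state, under both laws.

**Step 3: the behavior of HOP.** Now fix $s$ and let $T\to\infty$. The observations take three values. By Hoeffding's inequality, with probability tending to one, the count of each value on each interval $I$ is within $2\sqrt{|I|\log T}$ of its expectation. On this event, the sample mean $\hat m$ of the whole series tends to $m_{0.2}$, because the mean depends continuously on the three weights.

Let $c^\dagger$ be either $c^\circ$ or $\hat m$. By Step 2 there are $\mu_0,C'>0$, independent of $T$, such that for large $T$, all $c\in\mathcal C\setminus\{c^\circ\}$ and all intervals $I$,
$$\sum_{t\in I}\big[d^2(Y_t,c)-d^2(Y_t,c^\dagger)\big]\ge\mu_0|I|-C'\log T.$$
A path with a single change in $[T/4,3T/4]$ thus costs more than the constant path $c^\circ$. This proves (a).

A path with $k\ge1$ changes has at most $2k$ segments. Its cost exceeds that of the constant path $c^\dagger$ by at least $k(\beta-2C'\log T)$, and other constant paths are also worse. In case (b), the first pass therefore returns the constant path $c^\circ$, and the update replaces $c^\circ$ by $\hat m$. The second pass returns the constant path $\hat m$, which is a fixed point. □

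### B.4 Proof of Corollary 1

The preceding proof works for any background allowed in (3), with constants depending on it and on $a$. Starting from $u_0=0$, define $u_n$ by (3) with background $u_{n-1}$ and parameters $a_n,W_n,s_n$. First choose $a_n$ small, with $a_n\le s_{n-1}^7$ if $n\ge2$. Then choose $W_n$ as in Step 1. Finally choose $s_n$ so small that the proof applies and $\log(1/\Delta_n)$ exceeds its constant $C$, with $s_n\le s_{n-1}/2$ if $n\ge2$.

We have $-Ca_n\le u_n-u_{n-1}\le Ca_n(1+|x|^2)$, with $C$ depending only on $D$. So $u_n$ converges locally uniformly to a continuous function that is bounded below. Its conformal length metric $d_\infty$ is complete and locally bi-Lipschitz to the Euclidean metric. It is a locally uniform limit of the Hadamard metrics $d_n$, hence Hadamard (Bridson and Haefliger, 1999, II.3.9).

On $|x|\le3$ we have $|d_\infty-d_n|=O(s_n^7)$, and points outside this ball have excess cost bounded away from zero in both metrics. Take a blocked move for $d_n$, and let $c^\circ$ minimize the expected $d_\infty$-cost of $P_{x',p}$ over $\mathcal C$. Its $d_n$-excess is at most $\tau^2+O(s_n^7)\le2\tau^2$. So it is still farther than $\tau/2$ from $x'$ and within $r$ of $\gamma$.

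The inequalities of Step 2 therefore hold for $d_\infty$ up to errors $O(s_n^7)=o(\rho^2)$, which their margins absorb. Step 3 and the noiseless case hold in every Hadamard space. □

### B.5 Proof of Theorem 4

**Lemma 4.** *There is $\mathcal C\subset B(o,2)$ of the stated size such that, for all $x\in\mathbb B$ and $P\in\mathcal P(x)$,*
$$d(x,z)\ge\sqrt\Delta/2\quad\Longrightarrow\quad G_P(z)\ge\min_{\mathcal C}G_P+\Delta/16.$$

*Proof.* We thin the nets of Section B.2 at random, in the manner of Haussler and Welzl (1987). Take $\epsilon=\Delta/192$. Keep each pair $(j,c)$ with $c\in\mathcal N_j$ independently, with probability
$$\min\big\{1,\ 20(2D+1)\,r_j\Delta^{-1/2}\log(1/\Delta)\big\}.$$
By (11), the expected number kept is at most $C\Delta^{-7/2}\log(1/\Delta)\sum_jr_j^{6-D}$. For $D\le6$ this is within the stated bound.

Fix an $\epsilon$-net of $B(o,2)$ of size $O(\epsilon^{-D})$. Consider a segment of length at least $\sqrt\Delta/10$ joining two net points. Each pair assigned by (12) serves a part of it of diameter at most $2r_j$. The radii of the pairs assigned along the segment thus sum to at least $\sqrt\Delta/20$, and all are discarded with probability at most $\Delta^{2D+1}$. By a union bound and Markov's inequality, some outcome has the stated size and keeps a pair for every such segment.

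Now let $d(x,z)\ge\sqrt\Delta/2$, and take $z'\in[x,z]$ at distance $\sqrt\Delta/8$ from $x$. Convexity gives $G_P(z')\le G_P(z)/4$. Replace $x$ and $z'$ by net points within $\epsilon$. Since $G_P$ is 4-Lipschitz on $B(x,1)$, it is at most $G_P(z)/4+4\epsilon$ on the resulting segment.

Some point $x'$ of that segment has a kept pair $(j,c)$. By (10) and (12),
$$G_P(c)\le2G_P(x')+4\epsilon\le G_P(z)/2+\Delta/16.$$
As $G_P(z)\ge\Delta/4$, the lemma follows. □

*Proof of Theorem 4.* We adapt the comparison argument of KRT, using the best state of each segment in place of the closest one. For $t$ in segment $k$, put $g_t(c)=G_{P_k}(c)-\min_{\mathcal C}G_{P_k}\ge0$.

Let $S$ be the largest absolute value, over states $c$ and intervals, of a sum of the centered variables $d^2(Y_t,c)-d^2(Y_t,o)$. These variables have bounded variance, so Kolmogorov's inequality gives $\mathbb P(S\ge y)\le CVT/y^2$. Comparing (1) with the path of best states yields
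$$\sum_tg_t(\hat\theta_t)+\beta(\hat K-K^\star)\le(\hat K+K^\star+2)S.\tag{15}$$

Suppose $S<\beta/(2K^\star+3)$. Then (15) gives $\hat K\le K^\star$ and
$$\sum_tg_t(\hat\theta_t)\le(K^\star+1)\beta<\Delta\delta T/32.$$
Let $n_k$ be the distance from $t_k^\star$ to the nearest estimated change, or $\infty$ if there is none. A single state is fitted to at least $\min(n_k,\delta T)$ observations in each of the two adjacent segments. It is at distance at least $\sqrt\Delta/2$ from one of the two levels. By Lemma 4,
$$\min(n_k,\delta T)\,\Delta/16\le\sum_tg_t(\hat\theta_t).$$

Hence $n_k<\delta T/2$ for every $k$. The true changes thus have distinct nearest estimates, in the same order, and $\hat K=K^\star$. Using (15) again gives $|\hat t_k-t_k^\star|\le32(K^\star+1)S/\Delta$. The tail bound for $S$ completes the proof. □
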